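\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\usepackage{fullpage}

\title{A Short Proof of the Third-Order Limit for Universal\\ Variable-to-Fixed Length Coding of Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pt}{\mathbb{P}_{\theta}}
\newcommand{\Et}{\mathbb{E}_{\theta}}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Iri and Kosut on universal variable-to-fixed (V-F) length coding. Consider a minimal exponential family of memoryless sources on a finite alphabet, whose parameter set is compact and of positive volume in $\mathbb{R}^d$, $d\geq1$. The theorem states that the third-order term of the optimal $\epsilon$-coding rate is $H\frac{d}{2}\frac{\log\log M}{\log M}$, where $H$ is the entropy and $M$ is the dictionary size, and that the Type Complexity code attains it. We prove both directions by counting the internal nodes of the parsing tree, quoting only the Berry--Esseen theorem and Hoeffding's inequality. The published definition of the Type Complexity code can produce an infinite or improper dictionary. We use a corrected definition, which gives the same dictionary whenever the published one is proper and has segments of length $\mathcal{O}(\log M)$.
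\end{abstract}

\section{Introduction}
A variable-to-fixed (V-F) length code cuts the source output into segments taken from a dictionary of size $M$, and spends $\log M$ bits on each. The dictionary is the set of leaves of a tree, and the code compresses well if the source tends to travel far down this tree. A universal code must arrange this for every source in a class with a single tree.

Tunstall \cite{tunstall} found the tree with the largest mean segment length for a known memoryless source. Universal dictionaries were developed for memoryless sources in \cite{krichevsky,lawrence,tjalkens} and for Markov sources in \cite{viswer}, and large deviations of the rate were studied in \cite{merhavNeuhoff}. Iri and Kosut \cite{IK} considered $d$-dimensional exponential families under the $\epsilon$-coding rate, which allows the rate to overflow with probability $\epsilon$. They identified the optimal rate, up to $o(\log\log M/\log M)$, as
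\begin{equation}
\label{target}
R^*(\theta)=H+\sigma\sqrt{\frac{H}{\log M}}\,Q^{-1}(\epsilon)+H\frac{d}{2}\frac{\log\log M}{\log M}
\end{equation}
where $H$ and $\sigma^2$ are the entropy and varentropy of the source with parameter $\theta$, and $Q$ is the standard normal tail. Their Type Complexity (TC) code ends a segment when its quantized type class becomes large.

The proof in \cite{IK} is the only one we know; a lossy analogue \cite{iriLossy} follows the same plan for achievability. It imports two results from \cite{IKfv}: a two-sided estimate of class sizes, based on a local limit theorem, and a count of the classes near a level set of the maximized likelihood. For the converse it turns the V-F code into a fixed-to-variable (F-V) code \cite{merhavNeuhoff} and invokes the prefix-code converse of Kosut and Sankar \cite{KS}, whose extension to exponential families is left to the reader. Both directions end by solving an implicit inequality for the rate.

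In this work we replace these steps by two counts. For achievability, appending two different letters in either order doubles the number of sequences, so the size of the TC tree is bounded by geometric series. No lower estimate of class sizes is needed, and no maximum likelihood estimate appears. For the converse, each source needs many internal nodes, while each node serves only a small volume of sources. The result holds for minimal families on a finite alphabet with a compact parameter set of positive volume, and for every width and position of the quantization grid. It concerns the TC code with the two corrections explained in Sec.~\ref{sec:code}.

Several ingredients are borrowed. Bounding the size of a class through its probability follows \cite{merhavWeinberger,IKfv}, and our bound on that probability is Esseen's Fourier argument \cite{esseen}. The Berry--Esseen theorem is used as in \cite{KV}. The volume count is in the spirit of Rissanen's converse \cite{rissanen}. Level sets of the target rate, and the fact that the entropy has nonzero gradient, are used for F-V converses in \cite{KS,IKfv}.

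Secs.~\ref{sec:problem}--\ref{sec:code} define the problem, the quantized types and the code. Sec.~\ref{sec:main} states the theorem, and Sec.~\ref{sec:prelim} proves two probability estimates. Achievability is shown in Sec.~\ref{sec:ach} and the converse in Sec.~\ref{sec:conv}. Sec.~\ref{sec:concl} concludes.

\section{Problem Statement}
\label{sec:problem}
Let $\X$ be a finite alphabet, $d\geq1$ and $\tau:\X\to\mathbb{R}^d$. For $\theta\in\mathbb{R}^d$ put
\begin{equation*}
p_\theta(a)=2^{\langle\theta,\tau(a)\rangle-\psi(\theta)},\qquad a\in\X,
\end{equation*}
where $\psi$ normalizes the distribution. The source is i.i.d.\ with law $p_\theta$, for an unknown $\theta$ in a compact set $\Theta$. The requirement in \cite{IK} that the family have $d$ degrees of freedom is taken to mean that the differences $\tau(a)-\tau(b)$ span $\mathbb{R}^d$ (minimality) and that $\Theta$ has positive volume. The nonempty interior assumed in \cite{IKfv} implies the latter. By compactness there are $p_{\min},h>0$ with
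\begin{equation}
\label{pbounds}
p_{\min}\leq p_\theta(a)\leq 2^{-h}\qquad\text{for all }\theta\in\Theta,\ a\in\X.
\end{equation}
The entropy $H$ and varentropy $\sigma^2$ are the mean and variance of $-\log p_\theta(X)$. On $\Theta$ both are bounded, and $H\geq h$.

A finite sequence $x$ has length $\ell(x)$, total statistic $S(x)=\sum_j\tau(x_j)$, and probability $p_\theta(x)=2^{\langle\theta,S(x)\rangle-\ell(x)\psi(\theta)}$. A \emph{subsequence} of $x$ is obtained by deleting any set of positions. Logarithms have base 2, $\epsilon\in(0,1)$ is fixed, and $L=\log M$ is large. The positive constants $c,C$ may change from line to line. They do not depend on $M$, on $\theta\in\Theta$, or on the code considered in the converse, and the same holds for $\mathcal{O}(\cdot)$ terms.

A V-F code $\phi$ has a dictionary of at most $M$ nonempty segments. The dictionary is complete and proper, meaning that every infinite sequence has exactly one prefix in it. We describe the code by its set $\I$ of \emph{internal nodes}, the proper prefixes of its segments. Any finite, nonempty, prefix-closed set $\I$ defines such a dictionary, namely $\{xa\notin\I: x\in\I,\ a\in\X\}$, which has
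\begin{equation}
\label{leaves}
1+(|\X|-1)|\I|
\end{equation}
segments. If $X^*$ is the first segment of the source output, the $\epsilon$-coding rate is
\begin{equation*}
R_M(\epsilon,\phi,p_\theta)=\inf\left\{R>0:\ \Pt\left(\frac{L}{\ell(X^*)}\geq R\right)\leq\epsilon\right\}.
\end{equation*}
Since $\ell(X^*)\leq n$ exactly when $X^n\notin\I$, this says that
\begin{equation}
\label{rateLength}
R_M(\epsilon,\phi,p_\theta)=\frac{L}{n_\phi(\theta)},\qquad n_\phi(\theta)=\min\{n:\ \Pt(X^n\notin\I)>\epsilon\}.
\end{equation}

\section{Quantized Types}
\label{sec:types}
We recall the classes of \cite{IKfv,IK}, written in terms of $S$ instead of the average $S/\ell$. Fix $W>0$. For each length $\ell$, fix an arbitrary offset $\beta_\ell\in\mathbb{R}^d$ and partition $\mathbb{R}^d$ into the cells $\beta_\ell+Wz+(0,W]^d$, $z\in\mathbb{Z}^d$. The quantized type class $T_x$ consists of the sequences $y$ of length $\ell(x)$ for which $S(y)$ lies in the same cell as $S(x)$. Permuting the letters of $x$ does not change $T_x$. The empty sequence has a class of size one.

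\section{Type Complexity Code}
\label{sec:code}
For a threshold $K=2^\gamma\geq1$, the rule in \cite{IK} declares $xa$ to be a segment when
\begin{equation}
\label{published}
|T_x|\leq K<|T_{xa}|.
\end{equation}
It is asserted there that class sizes are monotone in the length, and that segments have length $\mathcal{O}(\gamma)$. Either assertion can fail. Take $\X=\{0,1\}$ and $\tau(a)=a$.
\begin{itemize}
\item For $W=1$ the classes are the ordinary type classes. Then $0^\ell1$ satisfies (\ref{published}) for all $\ell\geq K$, so the dictionary is infinite for every threshold.
\item For $W=2$ and the cells $(-1,1],(1,3],\dots$, the class of $1^\ell$ has size $\ell+1$ for odd $\ell$ and size $1$ for even $\ell$. Then $1^\ell$ is a segment for all large odd $\ell$, so the dictionary is not proper.
\end{itemize}
We therefore build both properties into the definition. Fix any constant $\kappa>1/h$, put $N=\lceil\kappa L\rceil$, and let
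\begin{equation}
\label{TC}
\I_K=\{x:\ \ell(x)<N\text{ and }|T_y|\leq K\text{ for every subsequence $y$ of $x$}\}.
\end{equation}
The \emph{TC code} has internal nodes $\I_K$, where $K$ is the largest integer that gives at most $M$ segments. Lemma~\ref{lem:size} shows that some $K$ qualifies. Very large $K$ do not, because $|\X|^N>M$.

\begin{Remark}
\label{rem:same}
If (\ref{published}) gives a proper dictionary with segments of length at most $N$, then (\ref{TC}) gives the same dictionary. Indeed, suppose that $|T_x|>K\geq|T_{xa}|$. Some prefix of $x$ satisfies (\ref{published}). So does some extension of $xa$, since every sequence has extensions with arbitrarily large classes. This contradicts properness. Hence the property $|T_x|\leq K$ survives deletion of the last letter and, by permutation invariance, of any letter. The test on subsequences in (\ref{TC}) thus reduces to $|T_x|\leq K$, and the length limit is never active.
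\end{Remark}

\section{Main Result}
\label{sec:main}
The following is Theorem 1 of \cite{IK}, with the remainders made explicit.

\begin{Theorem}
\label{thm:main}
Let $\epsilon\in(0,1)$, and consider a minimal exponential family on a finite alphabet, with $\Theta\subset\mathbb{R}^d$ compact and of positive volume, $d\geq1$. With $R^*$ as in (\ref{target}),
\begin{equation*}
\inf_\phi\sup_{\theta\in\Theta}\big[R_M(\epsilon,\phi,p_\theta)-R^*(\theta)\big]=o\left(\frac{\log\log M}{\log M}\right),
\end{equation*}
and the TC code (\ref{TC}) achieves the infimum to this order, for any $W>0$ and any offsets. More precisely, for large $M$ the supremum is at most $C/\log M$ for the TC code, and at least $-C\log\log\log M/\log M$ for every code.
\end{Theorem}

\section{Preliminary Results}
\label{sec:prelim}
We work with lengths instead of rates. Define
\begin{equation*}
\nu(\theta)=\frac{L}{R^*(\theta)},\qquad n_\theta=\lfloor\nu(\theta)\rfloor,\qquad \Gamma=L-\frac d2\log L .
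\end{equation*}
Since $R^*=H+\mathcal{O}(L^{-1/2})$, we have $cL\leq n_\theta<N$. Moreover,
\begin{equation}
\label{shift}
\left|\frac{L}{\nu(\theta)+t}-R^*(\theta)\right|\leq\frac{C|t|}{L}\qquad\text{for }|t|\leq\nu(\theta)/2 .
\end{equation}
By (\ref{rateLength}), it remains to compare $n_\phi(\theta)$ with $n_\theta$. The first lemma is the only estimate of class sizes that we need.

\begin{Lemma}[Type Class Size]
\label{lem:class}
For every sequence $x$ and every $\theta\in\Theta$,
\begin{equation*}
|T_x|\leq\frac{C}{(\ell(x)+1)^{d/2}\,p_\theta(x)}.
\end{equation*}
\end{Lemma}
\begin{proof}
Let $\ell=\ell(x)\geq1$, the empty sequence being trivial. Every $y\in T_x$ has $S(y)-S(x)\in[-W,W]^d$, and hence $p_\theta(y)\geq c\,p_\theta(x)$. So it suffices to show that $\Pt(T_x)\leq C\ell^{-d/2}$.

Let $\chi$ be the characteristic function of $\tau(X)$. By minimality and (\ref{pbounds}), there is a constant $0<\eta\leq1/W$ such that, for $\omega\in[-2\eta,2\eta]^d$,
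\begin{equation*}
|\chi(\omega)|^2=\sum_{a,b}p_\theta(a)p_\theta(b)\cos\langle\omega,\tau(a)-\tau(b)\rangle\leq1-c\|\omega\|^2 .
\end{equation*}
Let $g$ be the density of the sum of two independent uniform vectors on $[-\eta,\eta]^d$. Its Fourier transform $f(s)=\prod_i(\sin(\eta s_i)/(\eta s_i))^2$ is nonnegative, and is at least $c$ on $[-W,W]^d$. Therefore
\begin{equation*}
\Pt(T_x)\leq C\,\Et f\big(S(X^\ell)-S(x)\big)\leq C\int g(\omega)|\chi(\omega)|^\ell\,d\omega\leq C\int e^{-c\ell\|\omega\|^2}d\omega\leq C\ell^{-d/2}.\qedhere
\end{equation*}
\end{proof}

The second lemma locates the relevant percentile of the information at length $n_\theta$. It uses the Berry--Esseen theorem \cite[Sec.~XVI.5]{feller}: if $Z_1,\dots,Z_n$ are i.i.d.\ with mean zero and variance $\sigma^2>0$, then $|\mathbb{P}(\sum_jZ_j>z\sigma\sqrt n)-Q(z)|\leq3\,\mathbb{E}|Z_1|^3/(\sigma^3\sqrt n)$ for all $z$.

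\begin{Lemma}[Percentile of the Information]
\label{lem:percentile}
There is a constant $B$ such that, for large $M$ and all $\theta\in\Theta$,
\begin{align}
\Pt\big(-\log p_\theta(X^{n_\theta})>\Gamma+B\big)&\leq\epsilon, \label{upperTail}\\
\Pt\big(-\log p_\theta(X^{n_\theta})>\Gamma-B\big)&\geq\epsilon+2/\sqrt L. \label{lowerTail}
\end{align}
\end{Lemma}
\begin{proof}
Write $n=n_\theta$ and $r=\nu H/L=1+\mathcal{O}(L^{-1/2})$. Multiplying (\ref{target}) by $\nu$ gives $L=\nu H+\sigma\sqrt{\nu r}\,Q^{-1}(\epsilon)+\frac d2r\log L$, so
\begin{equation}
\label{centre}
nH+\sigma\sqrt n\,Q^{-1}(\epsilon)=\Gamma+\mathcal{O}(1).
\end{equation}
If $\sigma=0$, then $-\log p_\theta(X^n)=nH$ and the lemma follows. Otherwise let $Z=-\log p_\theta(X)-H$. By (\ref{pbounds}), $|Z|\leq\sigma/\sqrt{p_{\min}}$, so $\Et|Z|^3\leq C\sigma^3$ and the Berry--Esseen error is at most $C/\sqrt n$, uniformly in $\theta$.

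Apply that theorem at $z=Q^{-1}(\epsilon)\pm D/\sqrt n$. For large $n$, this moves $Q(z)$ away from $\epsilon$ by at least $cD/\sqrt n$, with $c$ independent of $D$. For a large constant $D$, this exceeds the error by at least $2/\sqrt L$. By (\ref{centre}), both thresholds $nH+z\sigma\sqrt n$ are $\Gamma+\mathcal{O}(1)$.
\end{proof}

\section{Achievability}
\label{sec:ach}
\subsection{Threshold Design}
For ordinary types, the size of $\I_K$ is easy to bound. Appending $ab$ or $ba$, with $a\neq b$, at least doubles the size of a class. Along each line of types in this direction, the class sizes not exceeding $K$ thus sum to at most $2K$, and there are $\mathcal{O}(N^d)$ lines. For quantized types we use thin tubes in place of lines, together with a fixed suffix that keeps the sequences from being separated by a cell wall.

\begin{Lemma}[Dictionary Size]
\label{lem:size}
For all $K\geq1$, we have $|\I_K|\leq CKN^d+N^C$.
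\end{Lemma}
\begin{proof}
Rescale $\tau$ so that $W=1$, and put $m=d\cdot|\X|!$. Call a letter \emph{frequent} in a sequence if it occurs at least $m$ times. Group the members of $\I_K$ by their set $\Y$ of frequent letters and by the counts of all other letters. There are $\mathcal{O}(1)$ groups, and those with $|\Y|\leq1$ contain at most $N^C$ sequences in total. Fix a group with $k=|\Y|\geq2$, and let $u$ be a sequence listing each letter of $\Y$ once.

\smallskip\noindent\textbf{Step 1: Tubes.}
Call a coordinate $i$ \emph{rational} if $\tau_i(a)-\tau_i(b)\in\mathbb{Q}$ for all $a,b\in\Y$, and \emph{irrational} otherwise. Let $q\geq1$ be a common denominator of these differences in the rational coordinates. Choose a constant $0<\delta<1/q$ so small that, for all $i$ and all $w,w'\in\Y^m$, the number $S_i(w)-S_i(w')$ is either an integer or more than $2\delta$ away from $\mathbb{Z}$. Define
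\begin{equation*}
\pi(y)=S(y)-\frac{\ell(y)}{k}S(u).
\end{equation*}
Appending a rearrangement of $u$ leaves $\pi$ unchanged. Put two members of the group in the same \emph{tube} if their lengths agree modulo $k$ and their values of $\pi$ lie in the same cube of a fixed grid of side $\delta$. Since $\|\pi\|\leq CN$, there are $\mathcal{O}(N^d)$ tubes. It suffices to show that each has $\mathcal{O}(K)$ members.

\smallskip\noindent\textbf{Step 2: A suffix that avoids the walls.}
Take a longest member of a tube. After permuting its letters, we may write it as $xu^m$. For every $w\in\Y^m$, the sequence $xw$ is a subsequence of $xu^m$, so $|T_{xw}|\leq K$. We claim that $w$ can be chosen so that, in every irrational coordinate $i$, the value $S_i(xw)$ is more than $\delta$ away from the cell walls for length $\ell(x)+m$.

Fix such an $i$, and letters $a,b\in\Y$ with $\tau_i(a)-\tau_i(b)$ irrational. If $w$ and $w'$ both fail in this coordinate, then $S_i(w)-S_i(w')\in\mathbb{Z}$ by the choice of $\delta$. If they also have the same counts of the $k-2$ letters other than $a,b$, irrationality forces all their counts to agree. So at most $(m+1)^{k-2}$ count vectors fail in coordinate $i$. The total number of count vectors is
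\begin{equation*}
\binom{m+k-1}{k-1}\geq\frac{(m+1)^{k-1}}{(k-1)!}>d(m+1)^{k-2},
\end{equation*}
which proves the claim. Fix such a $w$.

\smallskip\noindent\textbf{Step 3: A geometric series.}
Let $y$ be a member of the tube of length $\ell(x)-jk$, with $j\geq0$. Append $j$ rearrangements of $u$ to $y$, which can be done in at least $2^j$ ways. Each result $y'$ has the same length as $x$ and the same counts outside $\Y$. The coordinates of $S(y')-S(x)=\pi(y)-\pi(x)$ are at most $\delta$ in absolute value. The rational ones are multiples of $1/q$, so they vanish. In the irrational ones, Step 2 shows that no wall separates $S(y'w)$ from $S(xw)$. Hence $y'w\in T_{xw}$, and the tube has at most $2^{-j}K$ members of this length.

The remaining members have one of the $m$ lengths $\ell(x)+k,\dots,\ell(x)+mk$. At each length their values of $S$ lie in a cube of side $\delta<1$, so they fall into at most $2^d$ classes, each of size at most $K$. In all, the tube has at most $(2+2^dm)K$ members.
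\end{proof}

By (\ref{leaves}) and Lemma~\ref{lem:size}, the threshold $\lfloor cML^{-d}\rfloor$ gives at most $M$ segments when $c$ is small and $M$ is large. The threshold of the TC code therefore satisfies
\begin{equation}
\label{threshold}
K\geq cML^{-d}.
\end{equation}

\subsection{Coding Rate Analysis}
Fix $\theta\in\Theta$ and write $n=n_\theta$. By (\ref{upperTail}), with probability at least $1-\epsilon$ we have $1/p_\theta(X^n)\leq2^BML^{-d/2}$. On this event, every subsequence $y$ of $X^n$ of length $n-j$ satisfies
\begin{align}
|T_y|&\leq C(n-j+1)^{-d/2}\,2^{-hj}ML^{-d/2} \label{ach1}\\
&\leq C(j+1)^{d/2}\,2^{-hj}ML^{-d} \label{ach2}
\end{align}
where (\ref{ach1}) follows from Lemma~\ref{lem:class} and $p_\theta(y)\geq2^{hj}p_\theta(X^n)$, and (\ref{ach2}) from $(n-j+1)(j+1)\geq n\geq cL$. By (\ref{threshold}), there is a constant integer $t\geq1$ such that (\ref{ach2}) is at most $K$ for all $j\geq t$. As $n<N$, it follows that $X^{n-t}\in\I_K$ on this event. Thus $n_\phi(\theta)\geq n-t+1>\nu(\theta)-t$, and (\ref{rateLength}) and (\ref{shift}) give
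\begin{equation*}
R_M(\epsilon,\phi,p_\theta)\leq R^*(\theta)+C/L\qquad\text{for all }\theta\in\Theta .
\end{equation*}

\section{Converse}
\label{sec:conv}
We first choose a region of parameters on which the target length varies quickly. Let $\mu(\theta)=\Et\tau(X)=\nabla\psi(\theta)$. By minimality, $\nabla^2\psi=(\ln2)\,\mathrm{Cov}_\theta(\tau(X))$ is positive definite. Since $H=\psi-\langle\theta,\mu\rangle$, for $\theta\neq0$ we have
\begin{equation*}
\nabla H=-(\nabla^2\psi)\,\theta\neq0,\qquad \sigma^2=\theta^{\top}\mathrm{Cov}_\theta(\tau(X))\,\theta>0 .
\end{equation*}
Hence $\mathbb{R}^d\setminus\{0\}$ is covered by countably many closed axis-parallel cubes, on each of which $\sigma$ is smooth and some partial derivative $\partial_iH$ never vanishes. One of these cubes, $U$, meets $\Theta$ in a set of positive volume. For $\theta,\theta'\in U$ and large $M$,
\begin{equation}
\label{geometry}
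|\partial_i\nu(\theta)|\geq cL,\qquad \|\mu(\theta)-\mu(\theta')\|\geq c\|\theta-\theta'\| .
\end{equation}
The first bound holds because $\nu=L/R^*$ and $\partial_iR^*=\partial_iH+\mathcal{O}(L^{-1/2})$. The second holds because $\nabla^2\psi$ is uniformly positive definite on the convex set $U$.

Let $\phi$ be any code, with internal nodes $\I$, and put $t=\lceil(d/h)\log\log L\rceil$. Suppose, for a contradiction, that
\begin{equation}
\label{tooGood}
n_\phi(\theta)>n_\theta+t\qquad\text{for all }\theta\in\Theta .
\end{equation}
For $\theta\in\Theta$ define
\begin{equation*}
\A_\theta=\left\{x\in\I:\ \ell(x)=n_\theta+t,\ \ \left\|\frac{S(x)}{\ell(x)}-\mu(\theta)\right\|\leq\rho\right\},\qquad\rho=C_0\sqrt{\frac{\log L}{L}} .
\end{equation*}
By Hoeffding's inequality \cite{hoeffding}, the mean of $n$ i.i.d.\ variables in an interval of length $b$ deviates from its expectation by more than $s$ with probability at most $2e^{-2ns^2/b^2}$. Applying this to each coordinate, we fix $C_0$ so that $X^{n_\theta+t}$ violates the last condition in $\A_\theta$ with probability at most $1/\sqrt L$.

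\smallskip\noindent\textbf{Step 1: Each source needs many nodes.}
By (\ref{tooGood}), $X^{n_\theta+t}\in\I$ with probability at least $1-\epsilon$. By (\ref{lowerTail}) and (\ref{pbounds}), $p_\theta(X^{n_\theta+t})\leq2^{-\Gamma+B-ht}$ with probability at least $\epsilon+2/\sqrt L$. So the members of $\A_\theta$ that obey this last bound have total probability at least $1/\sqrt L$, and
\begin{equation}
\label{many}
|\A_\theta|\geq L^{-1/2}\,2^{\Gamma-B+ht}\geq c\,(\log L)^d\,ML^{-(d+1)/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: Each node serves few sources.}
Fix $x\in\I$, and let $V_x=\{\theta\in U\cap\Theta:\ x\in\A_\theta\}$. On $V_x$ the integer part of $\nu$ is constant. By the first bound in (\ref{geometry}), $V_x$ meets every line parallel to the $i$-th axis in a set of length at most $C/L$. By the second, $V_x$ has diameter at most $C\rho$. Thus
\begin{equation}
\label{few}
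\mathrm{vol}(V_x)\leq C\rho^{d-1}/L\leq C(\log L)^{(d-1)/2}L^{-(d+1)/2}.
\end{equation}

\smallskip
Now count the pairs $(\theta,x)$ with $x\in\A_\theta$ in two ways:
\begin{equation*}
c\,(\log L)^dML^{-(d+1)/2}\leq\int_{U\cap\Theta}|\A_\theta|\,d\theta=\sum_{x\in\I}\mathrm{vol}(V_x)\leq C(\log L)^{(d-1)/2}ML^{-(d+1)/2}
\end{equation*}
where the first inequality is from (\ref{many}), and the last is from (\ref{few}) and $|\I|<M$. This is false once $M$ exceeds a bound that does not depend on $\phi$. Hence (\ref{tooGood}) fails, and some $\theta\in\Theta$ has $n_\phi(\theta)\leq\nu(\theta)+t$. For this $\theta$, (\ref{rateLength}) and (\ref{shift}) give
\begin{equation*}
R_M(\epsilon,\phi,p_\theta)\geq R^*(\theta)-C\,\frac{\log\log L}{L}.
\end{equation*}
Theorem~\ref{thm:main} is proved.\qed

\section{Conclusion}
\label{sec:concl}
Both bounds in the theorem of Iri and Kosut come from counting internal nodes. The TC tree with threshold $K$ and depth $N$ has $\mathcal{O}(KN^d)$ of them, apart from a polynomial term, and a tree that beats the third-order term for every source would need more than $M$. By Remark~\ref{rem:same}, the analysis covers the published dictionary whenever it is proper and obeys the length limit. When it is not proper, corrections other than (\ref{TC}) are possible, such as testing only prefixes, and we have not analyzed them.

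\end{document}
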